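# A Short Proof of the Estimation Error Bound for Weighted Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Li, Sivakumar, and Banerjee (2019) stated a finite sample error bound for the weighted Lasso when the true support lies among the $m$ smallest weights. The setting is a design with independent sub-Gaussian rows, sub-Gaussian noise independent of the design, a restricted eigenvalue condition, and a penalty parameter of the order of an explicit threshold. We give a short, self-contained proof of this bound, with explicit constants and failure probability. One Gaussian integral supplies all the concentration that is needed, and one chain of inequalities gives both the error set and the error bound.

## Introduction

The weighted Lasso lets prior knowledge decide how heavily each covariate is penalized. He et al. (2019) used it to predict land temperature from sea surface temperature, with weights that grow with distance from the target. Their Theorem 1 quantifies the benefit of good weights. The $m$ least penalized coordinates contribute $\sqrt{m/n}$ to the error, with no logarithm, and the cost of the other coordinates is discounted by a ratio of weights.

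In this paper, we prove that theorem from the definition of the sub-Gaussian norm. Three random quantities have to be controlled: the length of the noise vector, its correlation with the $m$ least penalized columns taken together, and its correlation with each remaining column. After scaling, these are norms of sub-Gaussian vectors of dimensions $n$, $m$ and $1$. Since the theorem is a statement up to constants, one crude estimate serves for all three.

Our contributions are the following:

1. We reduce the proof to a two-line lemma and a single chain of inequalities. No covering argument, chaining, Bernstein inequality or bound on the singular values or column norms of the design is used.
2. We cover all positive weights, every $1\le m\le p$ and every cone constant $\beta>1$, with explicit constants. As in the original statement, the restricted eigenvalue (RE) condition is a hypothesis, and there is no separate condition on the sample size.

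The printed statement gives only a lower limit for the penalty parameter, and cannot hold for arbitrarily large values. We prove a bound for every value above the threshold. It becomes the stated bound when the parameter is within a constant factor of the threshold.

**Organization of the paper:** The next section reviews earlier arguments. The two sections after it state the theorem and prove it.

## Related work

The article of He et al. (2019) contains no proof of the theorem. We have not been able to check the dissertation (He 2022) for one, so we compare with the published methods from which a proof can be assembled.

The deterministic part of Lasso analysis is classical (Bickel, Ritov, and Tsybakov 2009; Bühlmann and van de Geer 2011; Negahban et al. 2012): optimality places the error in a cone, on which the RE condition applies. We use this idea unchanged. In their study of the adaptive Lasso (Zou 2006), van de Geer, Bühlmann, and Zhou (2011) already bound the weighted Lasso error through the Euclidean norm of the weights on a set and the smallest weight off it. They control the noise by a maximum over all columns, which on $m$ coordinates costs $\sqrt{m\log p}$ rather than $\sqrt m$. Controlling the noise block by block, as we do, comes from the group Lasso literature (Lounici et al. 2011).

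For random designs, Banerjee et al. (2014) bound the noise term for general norms by generic chaining. Declèves, Boursier, and Flammarion (2026) analyze a weighted Lasso with two blocks through Gaussian bounds for weighted cones. The closest probabilistic argument is that of Bellec and Kuchibhotla (2019) for the group Lasso. They normalize by the empirical noise level and apply a tail inequality for quadratic forms to each group, and we use the same normalization.

The shortest route we know through existing results combines that argument with a bound on the length of the noise, a maximal inequality and the cone argument. Its main input is the inequality of Hsu, Kakade, and Zhang (2012), which is proved by Gaussian linearization, diagonalization, an estimate of a logarithmic moment generating function, and an optimization. We borrow the linearization and drop the other three steps. The resulting Lemma 1 is a crude form of their inequality, and it also replaces the other two probabilistic inputs. The ingredients are thus known; the simplification is in how little of them the theorem needs.

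## Estimation Error Bound for Weighted Lasso

Given $y=X\theta^*+\epsilon$ with $X\in\mathbb R^{n\times p}$, and fixed weights $w_1,\dots,w_p>0$, let

$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda R(\theta),
\qquad R(\theta)=\sum_{j=1}^p w_j|\theta_j|. \tag{1}
$$

Write $\Delta=\hat\theta-\theta^*$. For an index set $B$, let $v_B$ be the restriction of $v$ to $B$, extended by zeros when needed. The sub-Gaussian norm of a random variable is $\|U\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|U|^q)^{1/q}$, and that of a random vector is $\|x\|_{\psi_2}=\sup_{\|u\|_2=1}\|\langle x,u\rangle\|_{\psi_2}$ (Vershynin 2012).

**Assumptions:** The rows $x_i$ of $X$ are independent and centered, with $\|x_i\|_{\psi_2}\le L$. Remark 3 removes the centering. The noise variables $\epsilon_i$ are centered, independent of each other and of $X$, and satisfy $\|\epsilon_i\|_{\psi_2}\le1$. In addition:

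1. The support of $\theta^*$ lies in the index set $M$ of the $m\ge1$ smallest weights. Put $W=\|w_M\|_2$, which is $\|w^\uparrow_{1:m}\|_2$ in the notation of He et al. Put $\tilde w_{\min}=\min_{j\notin M}w_j$, with $\tilde w_{\min}=\infty$ if $m=p$.

2. For the constant $c'$ specified in the theorem,
$$
\lambda\ge c'\lambda_0,\qquad
\lambda_0=\max\left\{\frac{\sqrt m}{\sqrt n\,W},\ \frac{\sqrt{\log p}}{\sqrt n\,\tilde w_{\min}}\right\}. \tag{2}
$$

3. For some $\beta>1$ and $\kappa>0$, the following RE condition holds with probability at least $1-\delta_{\rm RE}$:
$$
\frac1n\|Xv\|_2^2\ge\kappa\|v\|_2^2\quad\text{for all } v\in E_r=\{v: R(v_{M^c})\le\beta W\|v_M\|_2\}. \tag{3}
$$
If the condition is assumed outright, take $\delta_{\rm RE}=0$.

**Theorem 1.** *Fix $t\ge1$ and set*

$$
c'=136\,Lt\,\frac{\beta+1}{\beta-1},\qquad \delta=e^{-tn}+e^{-2tm}+(p-m)p^{-2t}.
$$

*Under these assumptions, with probability at least $1-\delta-\delta_{\rm RE}$, every minimizer in (1) satisfies $\Delta\in E_r$ and*

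$$
\|\Delta\|_2\le\frac{4\lambda W}{\kappa}. \tag{4}
$$

*In particular, if also $\lambda\le c''\lambda_0$, then with $c=4c''/\kappa$,*

$$
\|\Delta\|_2\le\frac{c}{\sqrt n}\left(\sqrt m+\frac{W\sqrt{\log p}}{\tilde w_{\min}}\right). \tag{5}
$$

**Remark 1.** Inequality (5) is the bound of He et al. (2019). Unit weights with $M$ equal to the support give the Lasso rate $\sqrt{m\log p/n}$, and $m=p$ gives the least squares rate $\sqrt{p/n}$.

**Remark 2.** We have made two points of the original statement precise, and both choices are forced. First, (5) needs an upper limit on $\lambda$, because $\hat\theta=0$ once $\lambda$ is large enough.

Second, He et al. name the RE condition without displaying it, and we use the form in Banerjee et al. (2014). The variant with $\|v_M\|_2^2$ on the right of (3) yields (4) for $\Delta_M$ by the same proof, but does not imply (5). To see this, take unit weights, $p=m+1$, $\epsilon=0$, $\theta^*=(1,\dots,1,0)$, and rows distributed as
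$$
\Big(g_1,\dots,g_m,\ \tfrac2m\textstyle\sum_{j=1}^m g_j+\tfrac{1}{\sqrt m}g_0\Big)
$$
with independent standard normal $g_j$. Then $L$ is bounded uniformly in $m$. The covariance satisfies $v^T\Sigma v\ge\|v_M\|_2^2/5$ for all $v$, and $\Sigma^{-1}\mathbf 1=(3,\dots,3,-m)$. For $\lambda=c'\lambda_0$ and $n\to\infty$, the optimality conditions give $\Delta=-\lambda(X^TX/n)^{-1}\mathbf 1$ with probability tending to one. Hence $\Delta_p/\lambda\to m$, whereas (5) would give $O(\sqrt m)$.

## Proof of the Error Bound

### A Gaussian Integral

Call a random vector $Z\in\mathbb R^d$ *standard* if $\mathbb E e^{\langle u,Z\rangle}\le e^{\|u\|_2^2/2}$ for all $u\in\mathbb R^d$. Any subvector of a standard vector is standard.

**Lemma 1.** *If $Z\in\mathbb R^d$ is standard and $r\ge d$, then $\mathbb P(\|Z\|_2^2>6r)\le e^{-r}$.*

*Proof.* Let $g\sim N(0,I_d)$ be independent of $Z$. Integrating $e^{\langle g,Z\rangle/\sqrt2}$ in the two possible orders gives

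$$
\mathbb E e^{\|Z\|_2^2/4}=\mathbb E e^{\langle g,Z\rangle/\sqrt2}\le\mathbb E e^{\|g\|_2^2/4}=2^{d/2}\le e^{r/2}.
$$

Markov's inequality bounds the probability by $e^{r/2}e^{-3r/2}$. ∎

We also need the usual passage from moments to exponential moments, which we include for completeness. If $\|U\|_{\psi_2}\le K$ and $U'$ is an independent copy of $U$, then Jensen's inequality, symmetry and $(2k)!\ge k!\,k^k$ give

$$
\mathbb E e^{U-\mathbb EU}\le\mathbb E\cosh(U-U')\le\sum_{k\ge0}\frac{(8K^2k)^k}{(2k)!}\le e^{8K^2}. \tag{6}
$$

### Proof of Theorem 1

**The noise.** By (6) and independence, $\epsilon/4$ is standard. So is $z=X^T\epsilon/(4L\|\epsilon\|_2)$, taken to be $0$ when $\epsilon=0$, because for $\epsilon\ne0$

$$
\mathbb E\big[e^{\langle u,z\rangle}\mid\epsilon\big]\le\prod_{i=1}^n\exp\left(\frac{\epsilon_i^2\|u\|_2^2}{2\|\epsilon\|_2^2}\right)=e^{\|u\|_2^2/2}.
$$

Apply Lemma 1 to $\epsilon/4$ with $r=tn$, to $z_M$ with $r=2tm$, and to each $z_j$, $j\notin M$, with $r=2t\log p$. The last choice satisfies $r\ge1$, since such a $j$ exists only when $p\ge2$. Outside an event of probability at most $\delta$,

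$$
\|\epsilon\|_2^2\le96tn,\qquad \|z_M\|_2^2\le12tm,\qquad z_j^2\le12t\log p\quad(j\notin M).
$$

Put $\xi=X^T\epsilon/n=4L\|\epsilon\|_2\,z/n$ and $\eta=(\beta-1)/(\beta+1)$. Since $4\sqrt{96\cdot12}<136$, condition (2) gives

$$
\|\xi_M\|_2\le136Lt\sqrt{\frac mn}\le\eta\lambda W,\qquad
|\xi_j|\le136Lt\sqrt{\frac{\log p}{n}}\le\eta\lambda w_j\quad(j\notin M). \tag{7}
$$

**The error.** Suppose that (3) and (7) hold, and put $a=W\|\Delta_M\|_2$ and $b=R(\Delta_{M^c})$. By (7), $\langle\xi,\Delta\rangle\le\eta\lambda(a+b)$. As $\theta^*$ vanishes off $M$, the triangle and Cauchy–Schwarz inequalities give $R(\theta^*)-R(\hat\theta)\le R(\Delta_M)-b\le a-b$. Comparing the objective (1) at $\hat\theta$ and at $\theta^*$, we obtain

$$
\begin{aligned}
0\le\frac1{2n}\|X\Delta\|_2^2
&\le\langle\xi,\Delta\rangle+\lambda\big(R(\theta^*)-R(\hat\theta)\big)\\
&\le\eta\lambda(a+b)+\lambda(a-b)
=\frac{2\lambda}{\beta+1}(\beta a-b)
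\le2\lambda W\|\Delta\|_2 .
\end{aligned}
$$

This chain shows that $b\le\beta a$, that is, $\Delta\in E_r$. By (3), it then gives $\frac\kappa2\|\Delta\|_2^2\le2\lambda W\|\Delta\|_2$, which is (4). Substituting $\lambda\le c''\lambda_0$ gives (5). ∎

**Remark 3.** The rows need not be centered. Let $A=\mathbb EX$ and define $z$ with $X-A$ in place of $X$; by (6) it is still standard. Since $\|Au\|_2\le L\sqrt n\|u\|_2$, the vector $z'=A^T\epsilon/(4L\sqrt n)$ is standard too. Now $\xi$ has the additional term $4Lz'/\sqrt n$. Applying Lemma 1 to $z'$ exactly as to $z$ proves the theorem with $150$ in place of $136$ and $2\delta$ in place of $\delta$.

## Conclusions

For sub-Gaussian rows and independent sub-Gaussian noise, under the RE condition and with $\lambda$ of the order of its threshold, the bound of He et al. follows from one Gaussian integral and the optimality of $\hat\theta$. The two terms in the bound come from applying the same estimate to one block of size $m$ and to $p-m$ single coordinates.
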